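# Finite size corrections to the overlaps of the Ising $p$-spin glass at large fixed $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derrida and Mottishaw calculated the $1/N$ correction to the overlap functions of the random energy model in its frozen phase. We extend their result, with proofs, to a spin glass whose energies are correlated. For each inverse temperature $\beta>\sqrt{2\log 2}$, each order $J$ and each fixed $p\ge p_0(\beta,J)$, the overlap functions of the Ising $p$-spin model have an expansion to order $N^{-J}$ whose coefficients are polynomials in $\log N$. The $1/N$ term is explicit, and it tends to the Derrida–Mottishaw formula as $p\to\infty$ through odd values. In the same range of parameters, the size of the blocks in Parisi's scheme appears to fluctuate with a negative variance, which gives the leading violation of a Ghirlanda–Guerra relation.

## 1 Introduction

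When replica symmetry is broken in one step, the Gibbs measure of a mean field spin glass is shared between a few valleys. In the thermodynamic limit the statistics of their weights depend on one number $\mu$, the size of the blocks in the Parisi matrix. The corrections to this limit are delicate, because $\mu$ is not an ordinary integration variable around which one could expand.

The standard examples are the random energy model (REM) and the $p$-spin model, of which the REM is the large $p$ limit [2,3,4]. The need to let $\mu$ fluctuate was noticed in [5,6]. Campellone, Parisi and Virasoro [7] obtained corrections to the free energy from a conjectured sum over saddle points, assuming that the contributions of different blocks factorise. Derrida and Mottishaw [1] then calculated, without replicas, the $1/N$ correction to all the overlap functions of the REM. They found that it corresponds to block sizes with a negative variance. They asked whether this could be recovered as a large $p$ limit, and whether their approach could reach other models with one step of symmetry breaking. Their later work [8] covers the generalised REM, discrete energies and Poisson processes with more general densities.

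On the mathematical side, Talagrand [9,10] described the low temperature valleys of the Ising model at large $p$, and Zhou [11] analysed the phases of its Parisi measure. Subag [12] described the Gibbs measure of the spherical model at low temperature and found the logarithmic correction to its free energy. Poisson–Dirichlet statistics for a class of mixed even models were obtained in [13], and fine fluctuations of the free energy are known at high temperature [14]. To our knowledge, the $1/N$ correction to the weights of the valleys has not been established for any finite $p$.

Here we obtain this correction, and the existence of the higher ones, when $p$ is fixed and large enough in terms of the temperature and of the required order. The Hamiltonian is not perturbed. Two properties which are immediate for the REM now have to be proved. First, a valley has its own extensive random free energy, whose moments are needed at complex replica numbers. Second, different valleys are correlated, and one must show that this has no effect at the order considered.

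Section 2 defines the model. In section 3 we state the result and derive it from these two properties, which are proved in sections 4 and 5. Section 6 compares it with the REM and discusses the negative variance. Some elementary estimates are left to the appendices.

## 2 The $p$-spin model and its valleys

### 2.1 The overlap functions

For $\sigma,\tau\in\{\pm1\}^N$ let $R(\sigma,\tau)=N^{-1}\sum_i\sigma_i\tau_i$. We absorb the factor $-\beta$ into the Hamiltonian, so that $H$ is the centred Gaussian field with
$$\mathbb E\,H(\sigma)H(\tau)=N\xi(R(\sigma,\tau)),\qquad \xi(x)=\beta^2x^p .$$
For a set $S$ of configurations, $Z_S=\sum_{\tau\in S}e^{H(\tau)}$ and $\mathcal G_S$ is the Gibbs measure on $S$. We omit $S$ when it is the whole cube.

Let $\mathbf k=(k_1,\dots,k_\ell)$ be positive integers with sum $n$. Sample $n$ configurations from $\mathcal G$ and divide them into consecutive groups of sizes $k_1,\dots,k_\ell$. Let $P_{\mathbf k}$ be the probability that $|R|>1/2$ for all pairs in the same group and $|R|\le1/2$ for all other pairs. As in [1] we study
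$$\langle P_{\mathbf k}\rangle_m=\frac{\mathbb E[P_{\mathbf k}Z^m]}{\mathbb E Z^m}.$$
The case $m=0$ is the usual sample average.

Throughout, $\beta>\sqrt{2\log2}$ is fixed, $p$ is large, and $N\to\infty$ at fixed $p$. Constants $c,C>0$ do not depend on $p$ or $N$. Constants in $O(\cdot)$ may depend on $p$.

### 2.2 The saddle point

Fix a compact interval $I\subset(0,1)$ with $\sqrt{2\log2}/\beta$ in its interior, and put $\rho=p^{-3}$. For $x\in I$ and a centred Gaussian $h$ of variance $\xi'(q)$, let
$$q_j=\frac{\mathbb E[\cosh^xh\,\tanh^jh]}{\mathbb E\cosh^xh}.$$
Let $q=q(x)$ be the solution of $q=q_2$ in $[1-\rho,1]$, and define
$$\phi(x)=\log\mathbb E(2\cosh h)^x+\frac x2\big(\xi(1)-\xi'(q)\big)+\frac{x(x-1)}2\big(\xi(q)-q\xi'(q)\big).\tag{1}$$
Then $\phi(x)/x$ is the one step Parisi functional with blocks of size $x$.

Put $\iota=1$ for odd $p$ and $\iota=2$ for even $p$. The fluctuations inside a block will give the factor
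$$B(x)=\iota^{x-1}\prod_{j=1}^3\big(1-\xi''(q)\Lambda_j\big)^{-d_j/2},\qquad (d_1,d_2,d_3)=\Big(1,\ x-1,\ \frac{x(x-3)}2\Big),\tag{2}$$
where the $\Lambda_j$ are the eigenvalues of de Almeida and Thouless [15]:
$$\begin{aligned}
\Lambda_1&=1-q^2+2(x-2)(q-q^2)+\tfrac12(x-2)(x-3)(q_4-q^2),\\
\Lambda_2&=1-q^2+(x-4)(q-q^2)-(x-3)(q_4-q^2),\\
\Lambda_3&=1-2q+q_4 .
\end{aligned}$$
Appendix A shows that $q(x)$ exists, is unique and smooth, and that
$$\big\|\phi-\log2-\tfrac12\beta^2x^2\big\|_{C^3(I)}+\big\|\log B-(x-1)\log\iota\big\|_{C^3(I)}\le e^{-cp}.\tag{3}$$
Since $(x\phi'-\phi)'=x\phi''>0$, there is a unique $\mu\in I$ with
$$\phi(\mu)=\mu\phi'(\mu).$$
We write $v=\phi''(\mu)$. As $p\to\infty$, $\mu\to\sqrt{2\log2}/\beta$ and $v\to\beta^2$.

### 2.3 Integral representations

Following [1], we remove the denominator in $P_{\mathbf k}$ with a Gamma integral:
$$\Gamma(n-m)\,\mathbb E[P_{\mathbf k}Z^m]=\int_0^\infty t^{-m}\,\mathbb E G_{\mathbf k}(t)\,\frac{dt}t,\qquad G_{\mathbf k}(t)=(tZ)^ne^{-tZ}P_{\mathbf k}.\tag{4}$$
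We also put $G_\emptyset=e^{-tZ}$.

We describe a valley as seen from one of its configurations, in the spirit of [16]. Let $\mathbf 1=(1,\dots,1)$, let $|\tau|$ be the number of negative spins of $\tau$, and set
$$V=\{\tau:|\tau|\le\rho N\},\qquad W=\iota Z_V,\qquad \Psi(z)=2^N\,\mathbb E\big[e^{H(\mathbf 1)}W^{z-1}\big].$$
The factor $\iota$ accounts for the symmetry $H(-\tau)=H(\tau)$ at even $p$. One may think of $\Psi(z)$ as the mean sum of the $z$-th powers of the weights of all valleys. The analogues of the functions $F$ and $F_k$ of [1] are
$$F(t)=2^N\mathbb E\Big[\frac{e^{H(\mathbf 1)}}W\big(1-e^{-tW}\big)\Big],\qquad F_k(t)=2^N\mathbb E\Big[\frac{e^{H(\mathbf 1)}}W(tW)^ke^{-tW}\Big].$$
Let $\gamma(z)=-\Gamma(-z)$ and
$$g_k(z)=\Gamma(k-z)/\gamma(z)=z(1-z)\cdots(k-1-z).$$
By Mellin inversion, $F=F[1]$ and $F_k=F[g_k]$, where
$$F[g](t)=\int_{-\infty}^\infty\frac{dy}{2\pi}\,g(z)\gamma(z)\,t^z\,\Psi(z),\qquad z=\mu+iy.\tag{5}$$

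## 3 The expansion of the overlap functions

### 3.1 The result

Put $r=m/\mu$, $\psi_j=\Gamma^{(j)}/\Gamma$ and $S_j=\sum_ig_{k_i}^{(j)}(\mu)/g_{k_i}(\mu)$. Define
$$\Pi_{\mathbf k}(\mu,m)=\frac{\Gamma(1-m)\,\Gamma(\ell-r)}{\mu\,\Gamma(n-m)\,\Gamma(1-r)}\prod_{i=1}^\ell g_{k_i}(\mu),$$
which is the prediction of Parisi's ansatz, and
$$A=\frac{\gamma(\mu)B(\mu)}{\sqrt{2\pi Nv}},\qquad D=\frac{\log A}\mu-\frac{\gamma'(\mu)}{\gamma(\mu)}+\frac{\phi'''(\mu)}{2v}-\frac{B'(\mu)}{B(\mu)}.$$

**Theorem 1.** *Let $\beta>\sqrt{2\log2}$ and $J\ge1$. There is $p_0(\beta,J)$ such that, for each fixed $p\ge p_0$, each $\mathbf k$ and each $0\le m<\mu$,*
$$\langle P_{\mathbf k}\rangle_m=\Pi_{\mathbf k}(\mu,m)\Big[1+\sum_{j=1}^J\frac{C_j(\log N)}{N^j}+O\Big(\frac{(\log N)^{2J+2}}{N^{J+1}}\Big)\Big].\tag{6}$$
*The $C_j$ are polynomials which do not depend on $N$, and*
$$v\,C_1=D\,\partial_\mu\log\Pi_{\mathbf k}-\Big(S_1-\frac1\mu\Big)\frac{\psi_1(\ell-r)}\mu-\frac{S_2}2-\frac r{2\mu^2}\big[\psi_2(\ell-r)-\psi_2(1-r)\big],\tag{7}$$
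*with $\partial_\mu$ taken at fixed $m$. Moreover, $\mathbb EZ^m$ equals $\frac{\Gamma(1-r)}{\Gamma(1-m)}\big(Ae^{N\phi(\mu)}\big)^r$ times an expansion of the same form as the bracket in (6).*

The proof rests on two propositions. In a polynomial in $w$ and $1/N$, we give $w$ *weight* 1 and $1/N$ *weight* 2.

**Proposition 2.** *For $p\ge p_0(\beta,J)$ there is a real polynomial $T$ such that, uniformly in $y\in\mathbb R$,*
$$\Psi(\mu+iy)=e^{NT(iy,1/N)}\,\mathbb 1\{|y|\le N^{-2/5}\}+O\big(N^{-J-2}e^{N\phi(\mu)}\big).$$
*The terms of weight at most 3 in $T(w,1/N)$ are those of the Taylor expansion of $\phi(\mu+w)+N^{-1}\log B(\mu+w)$.*

**Proposition 3.** *Let $\mathbf k'=(k_2,\dots,k_\ell)$. For $p\ge p_0(\beta)$, uniformly in $t>0$,*
$$\mathbb EG_{\mathbf k}(t)=F_{k_1}(t)\,\mathbb EG_{\mathbf k'}(t)+O\big(N^{1-p/2}\,t^\mu\,\Psi(\mu)\big).$$

### 3.2 Derivation of (6)

We use the variables
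$$\zeta=\log t+N\phi'(\mu),\qquad u=Ae^{\mu\zeta}=At^\mu e^{N\phi(\mu)}.$$
Insert Proposition 2 into (5) and put $w=iy=i\eta N^{-1/2}$. Up to an error $O(uN^{-J-3/2})$,
$$F[g]=u\sqrt{\frac v{2\pi}}\int_{|\eta|\le N^{1/10}}e^{-v\eta^2/2}\,g(\mu+w)\frac{\gamma(\mu+w)}{\gamma(\mu)}\,e^{w\zeta+\mathcal R}\,d\eta,\tag{8}$$
where
$$\mathcal R=\frac{B'(\mu)}{B(\mu)}w+\frac N6\phi'''(\mu)w^3+N\cdot(\text{terms of weight}\ge4).$$
On this range $\mathcal R$ is bounded and $|e^{w\zeta}|=1$. Hence $F[g]=O(u)$ for all $t$.

Apply Taylor's formula in $N^{-1/2}$ at fixed $\eta$ and $\zeta$. The $j$-th derivative of the non-Gaussian factor in (8) is bounded by $(1+|\zeta|)^j$ times a polynomial in $|\eta|$. Odd powers of $N^{-1/2}$ come with odd functions of $\eta$ and integrate to zero. So, uniformly in $t$,
$$F[g]=u\Big[g(\mu)+\sum_{j=1}^J\frac{f_{g,j}(\zeta)}{N^j}+O\Big(\frac{(1+|\zeta|)^{2J+2}}{N^{J+1}}\Big)\Big],\tag{9}$$
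where $f_{g,j}$ is a polynomial of degree at most $2j$. The same holds at every lower order, including order 0.

The error in Proposition 3 is $O(N^{(3-p)/2}u)$. We have $G_{(1)}=-t\,\partial_tG_\emptyset$ and $F_1=tF'$. For $\mathbf k=(1)$ the proposition is therefore a linear differential equation for $\mathbb EG_\emptyset$, with initial value 1. As $F$ is increasing and $F(0)=0$, integration gives
$$\mathbb Ee^{-tZ}=e^{-F(t)}+O(N^{(3-p)/2}u).$$
Induction on $\ell$, with $F_k=O(u)$, then gives
$$\mathbb EG_{\mathbf k}=F_{k_1}\cdots F_{k_\ell}\,e^{-F}+O\big(N^{(3-p)/2}u(1+u)^\ell\big).\tag{10}$$

In terms of $u$, equation (4) reads
$$\Gamma(n-m)\,\mathbb E[P_{\mathbf k}Z^m]=\frac{(Ae^{N\phi(\mu)})^r}\mu\int_0^\infty u^{-r-1}\,\mathbb EG_{\mathbf k}\,du.\tag{11}$$
Take $p\ge2J+7$, and let $t_1$ correspond to $u=\log^2N$. Since $r\ge0$, the part $u>\log^2N$ of the integral is at most a constant times
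$$\mathbb E\int_{t_1Z}^\infty x^{n-1}e^{-x}dx=O\big(\mathbb Ee^{-t_1Z/2}\big)=O(N^{-J-1}).$$
Here we used that $F(t_1/2)\ge\frac14\log^2N$, by (9). Since $r<1$, the error in (10) contributes $O(N^{-J-1})$ to the remaining part.

For $u\le\log^2N$ the difference $F-u=O(u(1+|\zeta|)^2/N)$ is bounded. We can therefore expand $e^{-F}=e^{-u}e^{-(F-u)}$ and multiply out the expansions (9). A term or remainder of order $j$ is
$$O\big(u^\ell(1+u)^je^{-u}(1+|\zeta|)^{2j}N^{-j}\big).$$
As $\mu\zeta=\log u-\log A$, it contributes $O(N^{-j}\log^{2j}N)$ to the integral. For the terms with $j\le J$, extending the integral to infinity has a negligible cost and gives a polynomial in $\log N$ divided by $N^j$. The leading term is $\Gamma(\ell-r)\prod_i g_{k_i}(\mu)$.

The case $\mathbf k=(1)$, where $P_{\mathbf k}=1$ and $g_1(z)=z$, is the assertion about $\mathbb EZ^m$. Dividing by it gives (6).

### 3.3 Derivation of (7)

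The Gaussian in (8) gives $w^2$ the mean $-1/(Nv)$ and $w^4$ the mean $3/(Nv)^2$. Put $L=(\log u)/\mu$, so that $\zeta=L-(\log A)/\mu$. To first order, with $g$ and its derivatives taken at $\mu$,
$$F[g]=u\Big\{g+\frac1{Nv}\Big[\omega g+(D-L)g'-\frac{g''}2\Big]+\cdots\Big\},\qquad\omega=\omega_0+DL-\frac{L^2}2,$$
where $\omega_0$ depends on neither $u$ nor $g$. The relative correction to the integral in (11) is thus $1/(Nv)$ times the average of
$$(\ell-u)\omega+(D-L)S_1-S_2/2$$
under the density $u^{\ell-r-1}e^{-u}/\Gamma(\ell-r)$.

An integration by parts replaces $(\ell-u)\omega$ by $r\omega-(D-L)/\mu$, and the average of $L^j$ is $\psi_j(\ell-r)/\mu^j$. We subtract the same expression for $\mathbf k=(1)$, which cancels $\omega_0$. The coefficient of $D$ is then
$$S_1-\frac1\mu+\frac r\mu\big[\psi_1(\ell-r)-\psi_1(1-r)\big]=\partial_\mu\log\Pi_{\mathbf k},$$
and the other terms are those of (7). This proves Theorem 1, given the two propositions. ∎

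## 4 A single valley at complex replica number

In this section we prove Proposition 2. The tools are Talagrand's cavity interpolation [10] and Guerra's interpolation [17], applied here inside one valley and with a complex weight.

### 4.1 A family of valleys

Let $\theta=(s,a,b)$ range over the compact set
$$0\le s\le1,\qquad0\le a\le b,\qquad\tfrac12\le s+\frac b{\beta^2p}\le1.$$
In this section $H$ is the Gaussian field with
$$\operatorname{Cov}(H(\tau),H(\tau'))=N\big(s\xi(R)+aR\big),\qquad\mathbb EH(\tau)=N\big(s\xi(R_0)+bR_0\big),\tag{12}$$
where $R=R(\tau,\tau')$ and $R_0=R(\tau,\mathbf 1)$. For a function $f$ of replicas $\tau^1,\dots,\tau^n$ put
$$[f]_z=\mathbb E\big[Z_V^{z-1}\,\mathcal G_V^{\otimes n}(f)\big].$$
Clearly $|[f]_z|\le[|f|]_{\operatorname{Re}z}$. Tilting the original field by $e^{H(\mathbf 1)}$ shifts its mean by $N\xi(R_0)$, so
$$\Psi(z)=\iota^{z-1}2^Ne^{N\beta^2/2}\,[1]_z\qquad\text{at }\theta=(1,0,0).\tag{13}$$
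All estimates below are uniform in $\theta$ and in $x\in I$.

Put $\tau^0=\mathbf 1$, and write $R_e=R(\tau^i,\tau^j)$ for a pair $e=\{i,j\}$. Suppose that the law of $H$ depends on a parameter. For $i,j\ge1$ let $\dot C_{ij}$ be the derivative of the covariance at $(\tau^i,\tau^j)$, and let $\dot C_{0j}$ be the derivative of the mean at $\tau^j$. If the derivative $\dot C_*$ of the variance is the same for all configurations, Gaussian integration by parts gives
$$[f]_z^{\displaystyle\cdot}=\Big[f\Big(\frac{z-1}2\dot C_*+\sum_ec_e\dot C_e\Big)\Big]_z.\tag{14}$$
The nonzero coefficients are
$$c_{ij}=1\ \ (0\le i<j\le n),\qquad c_{i,n+1}=z-1-n\ \ (0\le i\le n),\qquad c_{n+1,n+2}=\binom{z-1-n}2.$$

Given $Q_0,Q_1\in[1-\rho,1]$, let $h$ be Gaussian with mean $b+s\xi'(Q_0)$ and variance $a+s\xi'(Q_1)$. For distinct replicas $\varepsilon^1,\varepsilon^2,\dots$ of a single spin, define the exchangeable average
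$$\mathcal E_z(\varepsilon^1\cdots\varepsilon^j)=\frac{\mathbb E[\cosh^{z-1}h\,\tanh^jh]}{\mathbb E\cosh^{z-1}h}.\tag{15}$$
Put $\varepsilon^0=1$ and $\varepsilon_e=\varepsilon^i\varepsilon^j$. Put $Q_e=Q_0$ if $0\in e$, and $Q_e=Q_1$ otherwise.

For $x\in I$ we choose $Q=Q(x,\theta)$ so that $\mathcal E_x\varepsilon_e=Q_e$ for all $e$. By appendix A this determines $Q$, continuously in $(x,\theta)$. Moreover $1-Q_e$ and its first three $x$-derivatives are at most $e^{-cp}$ in absolute value. Consequently $\Sigma_{ee'}=\mathcal E_x[(\varepsilon_e-Q_e)\varepsilon_{e'}]$ satisfies
$$|\Sigma_{ee'}|\le\mathcal E_x|\varepsilon_e-Q_e|=1-Q_e^2\le2e^{-cp}.\tag{16}$$

### 4.2 The fluctuations of the overlaps

Let $\varepsilon^j=\tau^j_N$ and
$$X_e=R_e-Q_e,\qquad R_e^-=R_e-\varepsilon_e/N,\qquad Y_e=R_e^--Q_e.$$
Then $N\xi(R_e)=\xi_+(R_e^-)+\varepsilon_e\xi_-(R_e^-)$, where
$$\xi_\pm(R)=\tfrac N2\big(\xi(R+1/N)\pm\xi(R-1/N)\big).$$
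Both polynomials have nonnegative coefficients, so both define covariances.

We enlarge $V$ by not counting the last spin in its definition. By appendix B this changes brackets only by $O(e^{-\rho N/2})[1]_{\operatorname{Re}z}$, which we absorb in the errors. In the covariance and the mean (12) we then replace $\xi_-(R^-_e)$ by
$$\lambda\xi_-(R_e^-)+(1-\lambda)\xi'(Q_e),\qquad0\le\lambda\le1.$$
Call $[\,\cdot\,]^\lambda_z$ the resulting bracket multiplied by $\exp((1-\lambda)(z-1)\dot C_*/2)$. By (14),
$$\partial_\lambda[f]^\lambda_z=[f\mathcal D_n]^\lambda_z,\qquad\mathcal D_n=s\sum_ec_e\,\varepsilon_e\big(\xi_-(R_e^-)-\xi'(Q_e)\big).\tag{17}$$
At $\lambda=0$ the last spin is decoupled and feels the field $h$, so $[f]^0_z=[\mathcal E_zf]_z^0$. Also $|Y_e|\le5\rho$, whence
$$|\xi_-(R_e^-)-\xi'(Q_e)|\le\beta^2p^2|Y_e|+O(N^{-2})\le C/p.$$
For $f\ge0$ and any real exponent in $I$, Gronwall's lemma gives
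$$[f]^\lambda\le C_n[f]^{\lambda'}\qquad(0\le\lambda,\lambda'\le1).\tag{18}$$

**Lemma 4.** *For $p\ge p_0(\beta)$ and all $k$, $[X_e^{2k}]_x=O(N^{-k})[1]_x$.*

*Proof.* Divide all brackets by $[1]_x$ and use induction on $k$. Symmetry between the sites and the induction hypothesis give
$$[X_e^{2k}]=[X_e^{2k-1}(\varepsilon_e-Q_e)]=[f]^1+O(N^{-k}),\qquad f=Y_e^{2k-1}(\varepsilon_e-Q_e).$$
Here $[f]^0=0$. We bound the right side of (17) by its absolute value and pass to $\lambda=0$ by (18). There the factor $|\varepsilon_e-Q_e|$ is averaged by (16). Returning to $\lambda=1$ and using Hölder's inequality, we get
$$[X_e^{2k}]\le Cp^2e^{-cp}\max_{e'}[Y_{e'}^{2k}]+O(N^{-k}).$$
Only four replicas are involved, so $C$ does not depend on $k$. Finally $Y_{e'}^{2k}\le2X_{e'}^{2k}+O(N^{-2k})$. We maximise over $e$ and absorb the first term on the left. ∎

**Lemma 5.** *Let $K\ge4$ and $p\ge p_0(\beta,K)$. Let $z=x+w$ with $\operatorname{Re}z\in I$ and $|w|\le w_0(\beta,p)$, and put $\delta=|w|+N^{-1/2}$. For each monomial $f$ of degree $k$ in the $X_e$,*
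$$[f]_z=T_f(w,1/N)\,[1]_z+O(\delta^K)[1]_{\operatorname{Re}z}.$$
*Here $T_f$ is a real polynomial with coefficients continuous in $(x,\theta)$, all of whose terms have weight at least $k$.*

*Proof.* Write $\simeq$ for equality up to the stated error. Give $Y_e$ weight 1 and $\varepsilon^j$ weight 0. Since $|Q_e(\operatorname{Re}z)-Q_e(x)|\le|w|$, Lemma 4 and (18) show that a monomial of weight $k$ has bracket $O(\delta^k)[1]_{\operatorname{Re}z}$ for every $\lambda$.

Each term of $\mathcal D_n$ has weight at least 1. For a polynomial $f$ in $Y,\varepsilon,w,1/N$, Taylor's formula in $\lambda$ therefore gives
$$[f]_z\simeq\big[\mathcal E_z\big(f+f\mathcal D_n+\tfrac12f\mathcal D_n\mathcal D_{n+2}+\cdots\big)\big]^0_z.\tag{19}$$
For $w_0$ small, (15) is analytic in $w$ with real Taylor coefficients. We expand it and drop all terms of weight at least $K$. The right side of (19) becomes the bracket of a polynomial in $Y,w,1/N$.

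Let $f$ now be a monomial of degree $k-1$, with $1\le k<K$. Symmetry between the sites gives
$$[f(X)(X_e-\varepsilon_e+Q_e)]_z=0.$$
We apply (19) with $X=Y+\varepsilon/N$. Since $\mathcal E_x\varepsilon_e=Q_e$, the term of weight $k-1$ vanishes. With $f=f(Y)$ we obtain
$$\begin{aligned}
[fY_e]^0_z\simeq{}&s\sum_{e'}c_{e'}\,\xi''(Q_{e'})\Sigma_{ee'}[fY_{e'}]^0_z+\frac1N\sum_{e'}\Sigma_{ee'}[\partial_{e'}f]^0_z\\
&+w\,\big(\partial_z\mathcal E_z\varepsilon_e\big)_{z=x}[f]^0_z+[\text{terms of weight}>k]^0_z,
\end{aligned}\tag{20}$$
where the $c_{e'}$ are evaluated at $x$.

Up to relabelling the replicas $1,2,\dots$, there are finitely many monomials of degree $k$. Choose one equation (20) for each. By (16), the first sum defines a matrix whose absolute row sums are at most $C_Kp^2e^{-cp}\le\frac12$. We can thus solve this linear system.

The solution expresses the bracket of a monomial of degree $k$ through terms which either have weight greater than $k$, or have weight $k$ and smaller degree in $Y$. Repeated substitution therefore terminates. It leaves $[1]_z^0$ times a polynomial in $w,1/N$ whose terms have weight at least $k$.

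By (19), the same is true of $[f]_z$ for a monomial $f$ of degree $k$ in the $X_e$. In particular $[1]_z\simeq(1+\text{terms of positive weight})[1]^0_z$. Inverting this series up to weight $K$ completes the proof. ∎

### 4.3 Real replica numbers

We now show that, uniformly for $x\in I$,
$$\log\Psi(x)=N\phi(x)+\log B(x)+O(1/N).\tag{21}$$
Take the path $a=b=(1-s)\xi'(q)$, with $q=q(x)$. Along it $Q_0=Q_1=q$, by appendix A. Equation (28) there also shows that $\Sigma_{ee'}$ equals $1-q^2$, $q-q^2$ or $q_4-q^2$ when $e$ and $e'$ share two, one or no indices.

With $\Delta(R)=\xi(R)-\xi'(q)R$, equation (14) gives
$$\partial_s[1]_x=N\Big[\frac{x-1}2\Delta(1)+(x-1)\Delta(R_{01})+\binom{x-1}2\Delta(R_{12})\Big]_x.\tag{22}$$
We expand around $q$, where $\Delta'(q)=0$. At $w=0$, Lemma 5 produces only integer powers of $1/N$. After division by $[1]_x$, monomials of degree at least 3 are therefore $O(N^{-2})$, and $[X_eX_{e'}]_x$ becomes $M_{ee'}/N+O(N^{-2})$. By (20), $M$ is the unique solution of
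$$M_{e''e}=\Sigma_{e''e}+s\xi''(q)\sum_{e'}c_{e'}M_{e''e'}\Sigma_{e'e}.\tag{23}$$

To solve (23), freeze $q$, $q_4$ and $\kappa=s\xi''(q)$, and replace $x$ in the $c_{e'}$ by a large integer. The weighted sum is then the sum over all pairs in $\{0,\dots,x-1\}$. On these pairs $\Sigma$ has eigenvalues $\Lambda_j$ with multiplicities $d_j$, and $M=\Sigma(1-\kappa\Sigma)^{-1}$ is a solution.

The three distinct entries of this matrix are rational in $x$, with denominator $\prod_j(1-\kappa\Lambda_j)$. This denominator is close to 1 at our actual $x\in I$. Since (23) is an identity between rational functions, it holds at that $x$ too. By uniqueness,
$$M_{01,01}=M_{12,12},\qquad\binom x2M_{12,12}=\sum_j\frac{d_j\Lambda_j}{1-\kappa\Lambda_j}.$$
So (22) becomes
$$\partial_s\log[1]_x=N\Big(\frac{x-1}2\Delta(1)+\binom x2\Delta(q)\Big)+\frac12\sum_j\frac{d_j\,\xi''(q)\Lambda_j}{1-s\xi''(q)\Lambda_j}+O(1/N).$$
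At $s=0$, appendix B allows us to replace $V$ by the whole cube, where the spins are independent. Up to an exponentially small relative error, and with the centred $h$ of (1),
$$[1]_x=\big(\tfrac12e^{-\xi'(q)/2}\,\mathbb E(2\cosh h)^x\big)^N.$$
Integrating in $s$ and using (13) gives (21).

### 4.4 Small imaginary parts

For complex $z$ the preceding path would amplify the errors in Lemma 5. We use instead the path $a=0$, $b=(1-s)\beta^2p$, which starts from a valley without disorder. Along it $\partial_s[1]_z=N[\Omega]_z$, with
$$\Omega=\frac{z-1}2\beta^2+(z-1)\big(\xi(R_{01})-\beta^2pR_{01}\big)+\binom{z-1}2\xi(R_{12}).$$
Lemma 5, with $x=\mu$ and $K\ge\frac52(J+3)$, gives real polynomials $T_s$ such that
$$\partial_s[1]_z=NT_s(w,1/N)[1]_z+O(N\delta^K)[1]_{\operatorname{Re}z}.\tag{24}$$
By appendix B the initial value is $(2\cosh(\beta^2p))^{N(z-1)}$, up to an exponentially small relative error. Define
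$$T=\frac{z-1}N\log\iota+\log2+\frac{\beta^2}2+(z-1)\log\big(2\cosh(\beta^2p)\big)+\int_0^1T_s\,ds.$$

For real $|w|\le N^{-1/2}$, equations (24) and (13) give $\log\Psi(\mu+w)=NT+O(1/N)$. Comparing with (21) at $w=\eta N^{-1/2}$, $\eta\in[-1,1]$, identifies the terms of weight at most 3 as stated in Proposition 2.

Next fix a small real $w$ and let $N\to\infty$. By Lemmas 4 and 5, $T_s(w,0)$ agrees up to $O(|w|^K)$ with $\Omega$ evaluated at $R_e=Q_e(\mu+w,\theta)$. The derivatives of $Q$ are exponentially small in $p$. Hence the coefficient of $w^2$ in $T_s(w,0)$ is within $e^{-cp}$ of $\beta^2/2$, and is positive. Since $T_s$ is real, for large $N$
$$\operatorname{Re}T_s(iy,1/N)\le T_s(0,1/N)\qquad(|y|\le N^{-2/5}).$$
Together with (24) at $w=0$, this gives
$$\Big|\exp\Big(N\int_s^1T_{s'}(iy,1/N)\,ds'\Big)\Big|\ [1]_\mu\big|_s=O(1)\,[1]_\mu\big|_{s=1}.$$
Solving (24) by variation of constants, we conclude that
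$$\Psi(\mu+iy)=e^{NT(iy,1/N)}+O(N^{1-2K/5})\Psi(\mu).$$
In view of (21), this is Proposition 2 for $|y|\le N^{-2/5}$.

### 4.5 Large imaginary parts

Take $\theta=(1,0,0)$, $z=\mu+iy$ and $q=q(\mu)$. The variable $g=(H(\mathbf 1)-\mathbb EH(\mathbf 1))/(\beta\sqrt N)$ is a standard Gaussian. Its covariance with $H(\tau^j)$ is $\beta\sqrt NR_{0j}^p$. Put
$$\Xi_0=g-\beta\sqrt N(\mu-1)q^p,\qquad\Xi_j=\beta\sqrt N\,(R_{0j}^p-q^p)\quad(j\ge1).$$
For a polynomial $f$ in $\Xi_0,\dots,\Xi_n$, integration by parts in $g$ gives
$$iy\,\beta q^p\sqrt N\,[f]_z=\Big[\Xi_0f-\partial_{\Xi_0}f-f\sum_{j=1}^{n+1}c_{0j}\Xi_j\Big]_z.\tag{25}$$
Under $[\,\cdot\,]_\mu/[1]_\mu$, the $\Xi_j$ with $j\ge1$ have bounded moments, by Lemma 4. So does $\Xi_0$, by (25) with $y=0$ and $f=\Xi_0^{2k-1}$, and Hölder's inequality.

Starting from $f=1$ and applying (25) $k$ times, we obtain
$$|[1]_z|=O\Big(\Big(\frac{1+|y|}{|y|\sqrt N}\Big)^k\Big)[1]_\mu.$$
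For $|y|>N^{-2/5}$ the factor is $O(N^{-k/10})$, and $k$ is arbitrary. This completes the proof of Proposition 2. ∎

## 5 Why different valleys are almost independent

We return to the centred field and prove Proposition 3. Constants may now depend on $\mathbf k$, but not on $t$.

Let $G^S_{\mathbf k}$ be $G_{\mathbf k}$ computed with the configurations of $S$ only. It is $e^{-tZ_S}$ times a sum of products $\prod_i te^{H(\tau^i)}$ over a set of $n$-tuples. Since $x^je^{-x}$ is bounded,
$$|\partial G^S_{\mathbf k}/\partial H(\tau)|\le C\,\mathcal G_S(\tau),\qquad|G_{\mathbf k}-G^S_{\mathbf k}|\le C\,\mathcal G(S^c).\tag{26}$$
For the second bound, multiply the weights outside $S$ by a parameter in $[0,1]$. The derivative in this parameter is at most $CZ_{S^c}/Z_S$. This suffices if $Z_{S^c}\le Z_S$, and otherwise the bound is trivial.

### 5.1 Removing the intermediate overlaps

Let $V^*=V$ for odd $p$ and $V^*=V\cup(-V)$ for even $p$, so that $W=Z_{V^*}$. Let $E=\{\tau:|R(\tau,\mathbf 1)|\le\frac14\}$, and let $U$ be the complement of $V^*\cup E$.

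The law of $H$ is invariant under flipping any set of spins. Hence $\mathbb EG_{\mathbf k}$ is $2^N$ times the contribution of $\tau^1=\mathbf 1$. The argument for (26) shows that deleting $U$ changes this contribution by at most
$$Cte^{H(\mathbf 1)}e^{-tW/2}\min(1,Z_U/W)\le Ct^\mu e^{\mu H(\mathbf 1)}\min\big(1,Z_Ue^{-H(\mathbf 1)}\big).$$
By (31) in appendix B, the total change is exponentially small compared with $t^\mu\Psi(\mu)$.

Once $U$ is deleted, the first group must lie in $V^*$ and all other groups in $E$. Within $V^*$ we have $|R|>\frac12$, and between $V^*$ and $E$ we have $|R|\le\frac13$, so the corresponding constraints hold automatically. We are left with $\Phi(1)$, where
$$\Phi(s)=2^N\,\mathbb E\big[\Theta(H^1)\,G^E_{\mathbf k'}(H^2)\big],\qquad\Theta=\frac{e^{H(\mathbf 1)}}W(tW)^{k_1}e^{-tW}.$$
Here $H^1,H^2$ are copies of $H$ with cross covariance $sN\xi(R)$.

By the same invariance $\mathbb E\mathcal G(\tau)=2^{-N}$, so Hoeffding's inequality gives $\mathbb E\mathcal G(E^c)\le2e^{-N/32}$. With (26) and $F_{k_1}\le Ct^\mu\Psi(\mu)$, this gives
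$$\Phi(0)=F_{k_1}\,\mathbb EG_{\mathbf k'}+O\big(e^{-N/32}t^\mu\Psi(\mu)\big).$$
It remains to bound $\Phi'(s)$.

### 5.2 The overlap between a valley and the rest

We adapt Latała's argument for the high temperature Sherrington–Kirkpatrick model [10]. For $\tau\in V$ and $\tau'\in E$ put
$$\pi(\tau)=e^{H(\mathbf 1)}W^{\mu-1}\big(\delta_{\tau,\mathbf 1}+\mathcal G_V(\tau)\big),\qquad\pi'(\tau')=\mathcal G_E(\tau'),$$
computed with $H^1$ and $H^2$ respectively, and let
$$\nu_s(f)=2^N\,\mathbb E\sum_{\tau,\tau'}\pi(\tau)\pi'(\tau')f(R(\tau,\tau')).$$
The total mass is $2\Psi(\mu)$. Write $\partial_\tau=\partial/\partial H(\tau)$. We have $|\partial_\tau\Theta|\le Ct^\mu\pi(\tau)$, so Gaussian differentiation and (26) give
$$|\Phi'(s)|\le Ct^\mu\,\nu_s\big(N|\xi(R)|\big).\tag{27}$$

Direct differentiation also gives
$$\sum_\sigma|\partial_\sigma\pi(\tau)|\le4\pi(\tau),\qquad\sum_\tau|\partial_\sigma\pi(\tau)|\le4\pi(\sigma),$$
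and the same bounds for $\pi'$ with 2 in place of 4. Now
$$\partial_s\nu_s(f)=2^N\sum_{\sigma,\sigma',\tau,\tau'}N\xi(R(\sigma,\sigma'))\,f(R(\tau,\tau'))\,\mathbb E\big[\partial_\sigma\pi(\tau)\,\partial_{\sigma'}\pi'(\tau')\big].$$
All these overlaps satisfy $|\xi(R)|\le\kappa R^2$, where $\kappa=\beta^23^{2-p}$. For $x,y,\lambda\ge0$ we have $xe^{\lambda y}\le xe^{\lambda x}+ye^{\lambda y}$. Therefore
$$\partial_s\nu_s\big(e^{\lambda NR^2}\big)\le16\kappa\,\partial_\lambda\nu_s\big(e^{\lambda NR^2}\big).$$
Thus $\nu_s(e^{(1/4-16\kappa s)NR^2})$ is nonincreasing in $s$. For large $p$,
$$\nu_s\big(e^{NR^2/8}\big)\le\nu_0\big(e^{NR^2/4}\big).$$

At $s=0$ the two fields are independent. Except on an event of probability at most $4e^{-N/32}$, we have $\mathcal G_E\le2\mathcal G$. We also have $2^{-N}\sum_{\tau'}e^{NR(\tau,\tau')^2/4}\le\sqrt2$, and $R^2\le\frac19$ on $V\times E$. Hence
$$\nu_0\big(e^{NR^2/4}\big)\le2\Psi(\mu)\big(2\sqrt2+4e^{-N/32+N/36}\big)\le C\Psi(\mu).$$
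Finally $N|\xi(R)|=O(N^{1-p/2})\,e^{NR^2/8}$. Inserting this in (27) proves Proposition 3. ∎

## 6 Comparison with the REM and with the replica approach

Throughout this section $p\ge p_0(\beta,1)$ and $0\le m<\mu$.

*Remark 1: the negative variance.* For a single group, $\Pi_k$ is proportional to $g_k(\mu)/\mu$. Equations (6) and (7) then reduce to
$$\langle P_k\rangle_m=\Pi_k(\mu_N,m)-\frac{\partial_\mu^2\Pi_k(\mu,m)}{2N\phi''(\mu)}+O\Big(\frac{\log^4N}{N^2}\Big),\qquad\mu_N=\mu+\frac1{Nv}\Big(D-\frac{1+\psi_1(1-r)}\mu\Big).$$
This is Parisi's formula averaged over a block size of mean $\mu_N$ and variance $-1/(N\phi''(\mu))$. The negative variance found in [1] therefore persists when the energies are correlated.

*Remark 2: the Ghirlanda–Guerra relation.* At $m=0$ we have $\Pi_2=1-\mu$ and $\Pi_3=(1-\mu)(2-\mu)/2$. The shift $\mu_N-\mu$ cancels in the simplest relation of [18], leaving
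$$\mathbb EP_3-\tfrac12\,\mathbb EP_2\,(1+\mathbb EP_2)=-\frac1{2N\phi''(\mu)}+O\Big(\frac{\log^4N}{N^2}\Big).$$
For a mixture of Poisson–Dirichlet laws with a random real parameter, the left side would be half the variance of that parameter. No such mixture can reproduce the overlaps at order $1/N$.

*Remark 3: the large $p$ limit.* Set $\phi(x)=\log2+\beta^2x^2/2$ and $B=1$. Using $\Gamma(1-r)=-r\Gamma(-r)$, equation (7) becomes the general formula of section 3.2 of [1], for energies of variance $N$. By (3), the coefficients of $C_1$ converge to these values as $p\to\infty$ through odd integers. Through even integers $D$ is shifted by $-(\log2)/\mu$, as for a REM with $2^{N-1}$ levels.

*Remark 4: the REM to all orders.* Theorem 1 holds for the REM itself for every $J$, when a valley means a single configuration. Take $V=\{\mathbf 1\}$ and $\iota=1$, and let $E$ be the complement of $V$. Then $\Psi(z)=2^Ne^{N\beta^2z^2/2}$, which gives Proposition 2. Independence and (26) give Proposition 3 with $2^{-N}$ in place of $N^{1-p/2}$. Section 3 applies unchanged.

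## 7 Conclusion

For $\beta>\sqrt{2\log2}$ and large fixed $p$, the finite size corrections of [1] extend to the Ising $p$-spin glass. At order $1/N$, the internal structure of the valleys enters only through the functions $\phi$ and $B$. The factorisation over blocks, assumed in [7], holds in the form (10).

The threshold $p_0$ depends on the temperature and on the order of the expansion. Our proof does not cover small $p$, where the error in Proposition 3 is too large to neglect. Nor does it cover temperatures which approach the transition as $N$ grows.

## Appendices

### A The single spin equations

Let $\bar b=b+s\xi'(Q_0)$ and $\bar a=a+s\xi'(Q_1)$ be the mean and variance of $h$ in (15). For large $p$ we have $\bar a\le\bar b+1$ and $\bar b\ge\beta^2p/2-1$. Let $h'$ be Gaussian with mean $\bar b-(1-x)\bar a$ and variance $\bar a$. Then
$$\mathbb E\big[(2\cosh h)^{x-1}\tanh^jh\big]=\mathbb Ee^{(x-1)h}\ \mathbb E\chi_j(x,h'),\qquad\chi_j(x,h)=(1+e^{-2h})^{x-1}\tanh^jh.$$
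For $x\in I$, the function $\chi_j-1$ and each of its derivatives are bounded by a constant times $\min(1,e^{-2h})\le e^{-xh}$. Moreover
$$\mathbb Ee^{-xh'}=\exp\big(-x(\bar b-\bar a)-x^2\bar a/2\big)\le e^{-cp}.$$
Derivatives in the mean and variance of $h'$ act as $\partial_h$ and $\frac12\partial_h^2$, and the chain rule costs only powers of $p$. So, for $j\le4$, $\mathbb E\chi_j-1$ and its derivatives of order at most three in $(x,Q_0,Q_1)$ are bounded by $e^{-cp}$.

The map $Q\mapsto(\mathcal E_x\varepsilon^1,\mathcal E_x\varepsilon^1\varepsilon^2)$ is therefore a contraction of $[1-\rho,1]^2$. Its fixed point is continuous in $(x,\theta)$. By the implicit function theorem it is smooth in $x$, with the bounds stated in section 4.1.

When $\bar a=\bar b$, the density of $h$ is proportional to $e^h$ times the centred density. Symmetrising in $h$ gives
$$\mathcal E_x(\varepsilon^1\cdots\varepsilon^{2j-1})=\mathcal E_x(\varepsilon^1\cdots\varepsilon^{2j})=q_{2j},\tag{28}$$
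with $q_{2j}$ computed at variance $\bar a$. For $\theta=(1,0,0)$ the contraction thus preserves the diagonal $Q_0=Q_1$, where its fixed point equation is $q=q_2$. This defines $q(x)$. By (28), $(q,q)$ is also the fixed point along the path of section 4.3.

Finally, for the centred $h$ of (1),
$$\log\mathbb E(2\cosh h)^x=\log2+\tfrac12x^2\xi'(q)+\log\mathbb E\chi_0(x,h').$$
Inserting the bounds above into (1) and (2) gives (3).

### B The boundary of a valley

Consider the field (12). Let $\mathbb E_x$ denote expectation after tilting by $e^{(x-1)H(\mathbf 1)}$, and put $\hat Z_S=Z_Se^{-H(\mathbf 1)}$. Under $\mathbb E_x$ the mean of $H(\tau)$ is $N\big(xs\xi(R_0)+(b-(1-x)a)R_0\big)$. A Gaussian calculation gives
$$\log\mathbb E_xe^{\frac x2(H(\tau)-H(\mathbf 1))}=-\frac{x^2}4s\beta^2N(1-R_0^p)-\Big(x(b-a)+\frac{x^2a}2\Big)|\tau|.\tag{29}$$
If $|\tau|\le2\rho N$, then $N(1-R_0^p)\ge p|\tau|$, and (29) is at most $-cp|\tau|$. If $s=0$, this last bound holds for all $\tau$.

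By subadditivity of the power $x/2$, we get $\mathbb E_x\hat Z_V^{x/2}\le(1+e^{-cp})^N$. Jensen's inequality then yields
$$[1]_x=\mathbb Ee^{(x-1)H(\mathbf 1)}\ \mathbb E_x\hat Z_V^{x-1}\ge\mathbb Ee^{(x-1)H(\mathbf 1)}\exp(-CNe^{-cp}).\tag{30}$$

*Enlarging $V$.* Let $V\subset V'\subset\{|\tau|\le2\rho N\}$, or let $s=0$ and $V'$ be the whole cube. For $|z|\le2$ and $x=\operatorname{Re}z\in I$,
$$\big|Z_{V'}^{z-1}\mathcal G_{V'}^{\otimes n}(f)-Z_V^{z-1}\mathcal G_V^{\otimes n}(f)\big|\le C_n\|f\|_\infty\,e^{(x-1)H(\mathbf 1)}\min\big(1,\hat Z_{V'\setminus V}\big).$$
Also
$$\mathbb E_x\hat Z_{V'\setminus V}^{x/2}\le\sum_{j>\rho N}\binom Nje^{-cpj}\le\sum_{j>\rho N}(ep^3e^{-cp})^j\le e^{-\rho N}.$$
By (30), replacing $V$ by $V'$ changes $[f]_z$ by $O(e^{-\rho N/2})\|f\|_\infty[1]_x$. This is the estimate used in section 4.

*Deleting $U$.* For the centred field of section 5 we claim that
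$$2^N\,\mathbb E\big[e^{\mu H(\mathbf 1)}\min(1,\hat Z_U)\big]=O(e^{-\rho N})\,\Psi(\mu).\tag{31}$$
The centred field tilted by $e^{\mu H(\mathbf 1)}$ has the law $\mathbb E_\mu$ at $\theta=(1,0,0)$. By (13) and (30), it suffices to prove $\mathbb E_\mu\min(1,\hat Z_U)=O(e^{-2\rho N})$. Recall that $\mu^2\beta^2\to2\log2$ as $p\to\infty$, so that $\mu^2\beta^2/4\ge\frac13$ for large $p$.

Let $U_1=\{\rho N<|\tau|\le N/20\}$, together with its mirror image if $p$ is even. By (29), the configurations with $|\tau|=\alpha N$ contribute to $\mathbb E_\mu\hat Z_{U_1}^{\mu/2}$ at most
$$\exp N\Big(\alpha\log\frac e\alpha-\frac{1-e^{-2p\alpha}}3\Big)\le\exp N\Big(\alpha\log\frac e\alpha-0.28\min(1,p\alpha)\Big).$$
For $\rho<\alpha\le1/p$ the last bracket is at most $-p\alpha/4\le-p\rho/4$. For $1/p\le\alpha\le1/20$ it is at most $0.2-0.28$. The mirror image has the same weights, so $U_1$ satisfies the required bound.

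The set $U_2=U\setminus U_1$ has at most $2^{N+1}e^{-N/32}$ elements, and $R_0^p\le0.9^p$ on it. For large $p$ and $N$,
$$\mathbb E_\mu Z_{U_2}^\mu\le|U_2|\,e^{N\mu^2\beta^2(1/2+0.9^p)}\le e^{N(\mu^2\beta^2-1/40)}.$$
Under $\mathbb E_\mu$, the variable $\mu H(\mathbf 1)$ is Gaussian with mean and variance $N\mu^2\beta^2$. It exceeds $N(\mu^2\beta^2-1/80)$ except with probability at most $e^{-cN}$. Hence
$$\mathbb E_\mu\min(1,\hat Z_{U_2})\le e^{-cN}+e^{-N/80},$$
which proves (31).
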